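# Sparsity of $L_2$-regularized DNNs: Rescaling, Rotation and the Exact Width Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sparsity theorem of Jacot, Golikov, Hongler and Gabriel: for $L_2$-regularized DNNs with a positively homogeneous non-linearity and $N$ training points, $N(N+1)$ neurons per hidden layer suffice to achieve any minimum. The proof acts directly on the weights. One rescales the neurons of a layer so that one of them vanishes while the Gram matrix of the activations stays fixed. The activations have then only been rotated, and the next layer undoes the rotation at no cost.

This argument needs no reformulation of the loss, and it lowers the bound to $N(N+1)/2$. By completing a square, we also recover the known lower bound $N^2/4$ and raise it to $N(N+1)/2$, so that the new bound is exact for every $N$.

## 1 Introduction

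With $L_2$ regularization, additional neurons eventually stop being useful. Jacot, Golikov, Hongler and Gabriel [1] showed that the optimal loss of a homogeneous DNN reaches a plateau once all hidden widths are at least $N(N+1)$. They also gave a dataset whose plateau does not start before $N^2/4$. Their upper bound comes from rewriting the loss twice, first in terms of hidden representations and then in terms of covariances. They identify the feasible covariances with a translated cone, apply Carathéodory's theorem, and rebuild the weights with pseudo-inverses.

The closest later result is due to Shenouda, Parhi, Lee and Nowak [2], and is applied in [3]. They balance the incoming and outgoing weights of each neuron, reduce each layer to a multi-task lasso problem, and prove a sparsity theorem for that problem. This bounds the width by a product of two ranks, which is $N^2$ in the worst case. For shallow ReLU networks, Prakhya, Birdal and Yurtsever [4] obtain a bound quadratic in $N$ by lifting the training problem to a completely positive program.

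Each of these proofs passes through a second optimization problem. In this paper we show that a linear dependence and an orthogonal matrix are enough.

Both ingredients are classical. Eliminating a term along a linear dependence is the step behind Carathéodory's theorem. It gives the bound $N(N+1)/2$ on the completely positive (CP) rank [5], and it is used to prune shallow networks in [6]. That two factorizations of a Gram matrix differ by an orthogonal matrix is used in [4, Lemma 2]. The idea of preserving covariances comes from [1]. Our observation is that only the covariance *after* the non-linearity has to be preserved, because the sign of the dependence can be chosen to control the norm.

### 1.1 Contributions

1. We prove the sparsity theorem of [1] by a single neuron-removal step (Section 3). It holds for any depth, bias, cost and positively homogeneous non-linearity, and gives the bound $N(N+1)/2$. The statements on the global minimum, the representation cost and local minima follow in Section 4.
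2. We prove tightness with a sum-of-squares identity that treats the representation cost and the regularized loss together (Section 4.2). Orthonormal inputs give the bound $N^2/4$ of [1], and vertices of a regular simplex give exactly $N(N+1)/2$.

The proofs use no result from the works cited above.

## 2 Setup

We use the notation of [1]. A network has layers $0,\dots,L$ of widths $\mathbf n=(n_0,\dots,n_L)$, weights $W_\ell\in\mathbb R^{n_\ell\times(n_{\ell-1}+1)}$ and a bias amount $\beta\in\mathbb R$. On inputs $X\in\mathbb R^{n_0\times N}$ it computes
$$
Z_0^\sigma=\begin{pmatrix}X\\ \beta\mathbf 1_N^T\end{pmatrix},\qquad Z_\ell=W_\ell Z_{\ell-1}^\sigma,\qquad Z_\ell^\sigma=\begin{pmatrix}\sigma(Z_\ell)\\ \beta\mathbf 1_N^T\end{pmatrix},
$$
and outputs $Z_L$. The non-linearity acts entrywise and is positively homogeneous: $\sigma(tx)=t\sigma(x)$ for $t\ge0$. The covariances of a hidden layer are $K_\ell=Z_\ell^TZ_\ell$ and $K_\ell^\sigma=(Z_\ell^\sigma)^TZ_\ell^\sigma$. Throughout,
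$$
d=\frac{N(N+1)}2
$$
is the dimension of the space of symmetric $N\times N$ matrices, and $e_1,e_2,\dots$ are the standard basis vectors.

### 2.1 $L_2$-Regularized Loss and Representation Cost

Write $\|\mathbf W\|^2=\sum_\ell\|W_\ell\|_F^2$. For an arbitrary cost $C:\mathbb R^{n_L\times N}\to\mathbb R$ and $\lambda>0$, the regularized loss and the representation cost are
$$
\mathcal L_{\lambda,\mathbf n}(\mathbf W)=C(Z_L)+\lambda\|\mathbf W\|^2,\qquad R_{\mathbf n}(X,Y)=\min_{\mathbf W:\,Z_L=Y}\|\mathbf W\|^2,
$$
with $\min\emptyset=+\infty$.

## 3 Removing a Neuron: Rescaling and Rotation

We need one elementary fact:

$(\ast)$ If $H,H'\in\mathbb R^{n\times N}$ satisfy $H^TH=H'^TH'$, then $H=OH'$ for some orthogonal matrix $O$.

Indeed, $\|Hy\|=\|H'y\|$ for all $y$. Hence $H'y\mapsto Hy$ is a well-defined isometry between subspaces of $\mathbb R^n$, and it extends to all of $\mathbb R^n$.

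**Proposition 1.** *For any weights $\mathbf W$, there are weights $\mathbf W'$ with hidden widths $\min(n_\ell,d)$, the same outputs $Z_L$, the same covariances $K_\ell^\sigma$, and $\|\mathbf W'\|\le\|\mathbf W\|$. If $d$ is replaced by $N(N+1)$, the covariances $K_\ell$ can be preserved as well.*

*Proof.* It suffices to remove one neuron from a hidden layer $\ell$ with $n_\ell>d$, and then repeat. Let $u_k$ and $h_k$ be the rows of $W_\ell$ and of $H=\sigma(Z_\ell)$, viewed as column vectors. Let $V$ be $W_{\ell+1}$ without its bias column.

**Dependence.** There are numbers $c_k$ with
$$
\sum_k c_kh_kh_k^T=0,\qquad \sum_kc_k\|u_k\|^2\ge0,\qquad \max_kc_k=1. \tag{3.1}
$$
If some $u_j=0$, take $c=e_j$. Otherwise, take a non-trivial linear relation among the $n_\ell>d$ symmetric matrices $h_kh_k^T$, and choose its sign so that the inequality holds. Some $c_k$ is then positive, and we divide by the largest one.

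**Rescaling and rotation.** Let $D=\operatorname{diag}(\sqrt{1-c_k})$. By (3.1), $(DH)^T(DH)=H^TH$, so $H=ODH$ for an orthogonal $O$. Replace
$$
W_\ell\ \text{ by }\ DW_\ell,\qquad V\ \text{ by }\ VO .
$$
By homogeneity, $H$ becomes $DH$, so $K_\ell^\sigma$ is unchanged. Since $VO\,DH=VH$, the representations of all other layers are unchanged too. Since $\|VO\|_F=\|V\|_F$, the squared norm of the weights decreases by $\sum_kc_k\|u_k\|^2\ge0$. A neuron with $c_j=1$ is now zero on all the data, and we delete it.

If $n_\ell>N(N+1)$, start instead from a relation among the pairs $(z_kz_k^T,h_kh_k^T)$, where the $z_k$ are the rows of $Z_\ell$. The same step then also preserves $K_\ell=\sum_kz_kz_k^T$. $\square$

## 4 Sparsity of the Minima

The plateau theorem [1, Proposition 7] follows immediately, with half the width.

**Corollary 2.** *Let $\bar{\mathbf n}$ be obtained from $\mathbf n$ by replacing each hidden width $n_\ell$ with $\min(n_\ell,d)$. For all $C,\lambda,X,Y$,*
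$$
\inf_{\mathbf W}\mathcal L_{\lambda,\mathbf n}(\mathbf W)=\inf_{\mathbf W}\mathcal L_{\lambda,\bar{\mathbf n}}(\mathbf W),\qquad R_{\mathbf n}(X,Y)=R_{\bar{\mathbf n}}(X,Y),
$$
*and if either infimum is attained, so is the other. In particular, these quantities do not depend on the hidden widths once these are all at least $N(N+1)/2$.*

*Proof.* One can pass between the two architectures without changing the outputs or increasing the norm. Use Proposition 1 in one direction, and add neurons with zero weights in the other. $\square$

### 4.1 Local Minima

At a local minimum, the removal step preserves the norm exactly (Appendix A).

**Proposition 3.** *If $\mathbf W$ is a local minimum of $\mathcal L_{\lambda,\mathbf n}$, then both statements of Proposition 1 hold with $\|\mathbf W'\|=\|\mathbf W\|$.*

Thus the loss, the outputs and all pairs $(K_\ell,K_\ell^\sigma)$ of any local minimum are reproduced with at most $N(N+1)$ neurons per hidden layer. This is the sense in which a local minimum is achieved by a narrow network in [1]. For the loss, the outputs and the $K_\ell^\sigma$, half as many neurons suffice.

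### 4.2 Tightness of the Bound

As in [1], the examples are shallow ReLU networks ($L=2$) with $\beta=0$ and the cost $C(Z_2)=\frac1N\|Z_2-Y\|_F^2$. The bias columns have no effect on the outputs, so we drop them. A neuron with incoming weights $u$ has activations $h(u)=\sigma(X^Tu)\in\mathbb R^N$. The *start of the plateau* is the least width $n_1$ that attains the optimal value over all widths.

Suppose that an invertible $N\times N$ matrix $A$ satisfies
$$
\|Ah(u)\|\le\|u\|\quad\text{for all }u, \tag{4.1}
$$
and call $u$ *extremal* if equality holds. Such an $A$ is a dual certificate of the kind used in convex formulations of shallow networks [7]. Completing a square gives the following description of the plateau (Appendix B.1).

**Lemma 4.** *Let $A$ satisfy (4.1), let $Y=AG$, and let $\mu\ge0$. Suppose that for some $n$,*
$$
G-\mu I=\sum_{k=1}^nh(u_k)h(u_k)^T\quad\text{with all }u_k\text{ extremal.} \tag{4.2}
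$$
*Then the least such $n$ is the start of the plateau of $R_{\mathbf n}(X,Y)$ if $\mu=0$, and of $\min\mathcal L_{\lambda,\mathbf n}$ if $\mu=N\lambda>0$.*

This already gives the lower bound of [1], by the bipartite argument of [1, 8]. Take $X=A=I$, so that the extremal vectors are the non-negative ones, and let
$$
G=I+\sum_{i\le N/2<j}(e_i+e_j)(e_i+e_j)^T .
$$
For $0\le\mu\le1$, this formula exhibits a decomposition (4.2). In any such decomposition, no $u_k$ has two positive entries on the same side of $N/2$, because the corresponding entry of $G$ is zero. Each term therefore contributes to at most one of the $\lfloor N^2/4\rfloor$ positive entries above the diagonal, and $n\ge\lfloor N^2/4\rfloor$.

Better choices of $G$ reach $N^2/2-O(N^{3/2})$, by the results of [9] on the CP-rank. To reach $d$ exactly, we change the inputs. As in the construction of matrices of high CP-rank in [10], we look for a quadratic inequality with only finitely many rays of equality. The vertices of a regular simplex provide one (Appendix B.2).

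**Lemma 5.** *Let $n_0=\max(N,3)$. There are $X\in\mathbb R^{n_0\times N}$ and an invertible $A$ satisfying (4.1) such that the activations $h(u)$ of extremal vectors are exactly the non-negative multiples of the vectors $e_i$ and $e_i+e_j$, $i<j$.*

**Proposition 6.** *For every $N$, there is a dataset of size $N$ for which the plateau starts at exactly $N(N+1)/2$, both for the representation cost and for the regularized loss with any $0<\lambda<1/N$.*

*Proof.* Take $X$ and $A$ from Lemma 5, $G=(N-1)I+\mathbf 1_N\mathbf 1_N^T$ and $Y=AG$. For $0\le\mu<1$,
$$
G-\mu I=(1-\mu)\sum_ie_ie_i^T+\sum_{i<j}(e_i+e_j)(e_i+e_j)^T
$$
is a decomposition (4.2) with $d$ terms. These $d$ rank-one matrices are linearly independent, as one sees by reading the off-diagonal entries first, and their coefficients are all non-zero. By Lemma 5, each term of any decomposition (4.2) is a multiple of one of them. Hence $d$ terms are necessary, and Lemma 4 concludes the proof. $\square$

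**Remark 7.** In [1], the bounds are also expressed through $\mathrm{Rank}_\sigma(K,K^\sigma)$, the least number of rows of a representation with covariances $(K,K^\sigma)$. Proposition 1 with $L=2$ and $X=I$ gives $\mathrm{Rank}_\sigma\le N(N+1)$.

In the other direction, every minimizer on the plateau of Proposition 6 has $\mathrm{Rank}_\sigma(K_1,K_1^\sigma)\ge d$. Otherwise, some $Z'\in\mathbb R^{n_1\times N}$ with fewer than $d$ non-zero rows has the same covariances. By $(\ast)$, $Z'=QZ_1$ and $\sigma(Z_1)=O\sigma(Z')$ with $Q,O$ orthogonal. Then $(QW_1,W_2O)$ is a minimizer with fewer than $d$ active neurons, which contradicts Proposition 6.

### 4.3 Conclusion

The sparsity of $L_2$-regularized homogeneous DNNs follows from two symmetries: the non-linearity commutes with rescalings of the neurons, and the Frobenius norm is invariant under rotations. Together they remove a neuron from any layer wider than $N(N+1)/2$. No smaller bound depending only on $N$ is possible, even for shallow ReLU networks. For particular datasets, the data-dependent bounds of [1, 2] can be much smaller.

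## Appendix

The remaining proofs come in two parts:

1. Section A proves Proposition 3, on local minima.
2. Section B proves Lemmas 4 and 5, which are needed only for tightness.

## A Preservation of the Norm at Local Minima

**Proposition 3 (restated).** *If $\mathbf W$ is a local minimum, then both statements of Proposition 1 hold with $\|\mathbf W'\|=\|\mathbf W\|$.*

*Proof.* Keep the notation of Section 3, and let $v_k$ be the columns of $V$. Call a hidden layer *balanced* if
$$
\|u_k\|=\|v_k\|\ \text{ for all }k,\qquad V=MH^T\ \text{ for some matrix }M .
$$

At a local minimum, every hidden layer is balanced. First, replacing $(u_k,v_k)$ by $(tu_k,v_k/t)$ preserves the outputs. The derivative of $t^2\|u_k\|^2+t^{-2}\|v_k\|^2$ must therefore vanish at $t=1$, which gives the first condition. Second, let $P$ be the orthogonal projection onto $\operatorname{Im}H$. Shrinking the component $V(I-P)$ of $V$ preserves the outputs, and it lowers the norm unless that component is zero. Hence the rows of $V$ lie in $\operatorname{Im}H$, which is the second condition.

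Now apply the removal step to a balanced layer. Since $v_k=Mh_k$ and $O^TH=DH$,
$$
\sum_kc_k\|u_k\|^2=\operatorname{Tr}\Big[M\Big(\sum_kc_kh_kh_k^T\Big)M^T\Big]=0,\qquad VO=MH^TO=MH^TD=VD .
$$
By the first identity, the rescaling and rotation preserve the norm. By the second, the deleted column of $VO$ is zero, so the deletion preserves the norm too.

The layer remains balanced, because $u_k$, $h_k$ and $v_k$ are all multiplied by $\sqrt{1-c_k}$. The later layers remain balanced, because the row norms of $W_{\ell+1}$, the later weights and the later activations are unchanged. Treating the layers in the order $\ell=1,\dots,L-1$ therefore preserves the norm at every step. $\square$

## B Tightness

### B.1 Completing the square

**Lemma 4 (restated).** *Let $A$ satisfy (4.1) and let $Y=AG$. If a decomposition (4.2) exists, its least length is the start of the plateau of the representation cost (for $\mu=0$) or of the regularized loss (for $\mu=N\lambda>0$).*

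*Proof.* A network with incoming weights $u_k$, outgoing weights $v_k$ and activations $h_k=h(u_k)$ outputs $Z_2=\sum_kv_kh_k^T$. With the Frobenius inner product,
$$
\Delta:=\|\mathbf W\|^2-2\langle A,Z_2\rangle=\sum_k\|v_k-Ah_k\|^2+\sum_k\big(\|u_k\|^2-\|Ah_k\|^2\big)\ge0 .
$$
We have $\Delta=0$ exactly when every $u_k$ is extremal and $v_k=Ah_k$. In that case $Z_2=A\sum_kh_kh_k^T$.

For $\mu=0$, we minimize $\|\mathbf W\|^2=\Delta+2\langle A,Y\rangle$ subject to $Z_2=AG$. For $\mu=N\lambda>0$, we minimize
$$
N\mathcal L_{\lambda,\mathbf n}(\mathbf W)=\|Z_2-A(G-\mu I)\|_F^2+\mu\Delta+2\mu\langle A,Y\rangle-\mu^2\|A\|_F^2 .
$$
In both cases the objective is at least a constant that does not depend on the width, with equality exactly when $\Delta=0$ and $Z_2=A(G-\mu I)$. Since $A$ is invertible, this constant is reached at width $n$ if and only if (4.2) has a solution with $n$ terms.

At each width, the objective is continuous with bounded sublevel sets and the feasible set is closed. The optimal value is therefore attained or equal to $+\infty$. Hence it strictly exceeds the constant whenever (4.2) has no solution with $n$ terms. $\square$

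### B.2 The simplex inequality

**Lemma 5 (restated).** *For $n_0=\max(N,3)$, there are $X$ and an invertible $A$ satisfying (4.1) whose extremal activations are exactly the non-negative multiples of the $e_i$ and $e_i+e_j$, $i<j$.*

*Proof.* Let $m=n_0+1$, and identify $\mathbb R^{n_0}$ isometrically with the hyperplane of vectors in $\mathbb R^m$ whose coordinates sum to zero. Take the inputs $x_i=e_i-\frac1m\mathbf 1_m$ for $i=1,\dots,N$. Then $h(u)$ consists of the positive parts of the first $N$ coordinates of $u$. Set
$$
\alpha=\frac2{(m-1)(m-2)}\le\frac13,\qquad g(s)=\frac\alpha s+\frac1{m-s},\qquad A=\Big((1-\alpha)I+g(1)\mathbf 1_N\mathbf 1_N^T\Big)^{1/2}.
$$
The matrix $A$ is positive definite. The function $g$ is strictly convex on $(0,m)$, and $\alpha$ is chosen so that $g(1)=g(2)$. Hence $g(s)>g(1)$ for $3\le s<m$.

If $h=h(u)$ is zero, (4.1) is trivial. Otherwise, let $s\le N<m$ be the size of its support and let $p>0$ be the sum of its entries. The $m-s$ coordinates of $u$ outside this support sum to $-p$. By Cauchy–Schwarz,
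$$
\|h\|^2\ge\frac{p^2}s,\qquad\|u\|^2-\|h\|^2\ge\frac{p^2}{m-s}.
$$
Therefore
$$
\|u\|^2-\|Ah\|^2=\alpha\|h\|^2+\big(\|u\|^2-\|h\|^2\big)-g(1)p^2\ge\big(g(s)-g(1)\big)p^2\ge0 .
$$
Equality forces $s\in\{1,2\}$ and $h$ constant on its support.

Conversely, let $S\subset\{1,\dots,N\}$ have size $s\in\{1,2\}$. The vector $u$ equal to $1$ on $S$ and to $-s/(m-s)$ elsewhere gives equality throughout, and $h(u)=\sum_{i\in S}e_i$. Its non-negative multiples are extremal by homogeneity. $\square$
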